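# Parametric LTL Meets Refunds: Optimizing Net Costs in Games Is Not Elementary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric LTL with costs (cPLTL) bounds the cost that accumulates before an eventuality is fulfilled. For non-negative weights in unary encoding, Zimmermann showed that optimal bounds can be computed in polynomial space for model checking and in triply-exponential time for games. He also proposed to study other weight domains.

We show how much is lost by passing from $\mathbb N$ to $\mathbb Z$. If the cost of an infix is still the sum of its weights, then telling whether the optimal bound of a game is 0 or 1 is Tower-hard. This holds for one cost function with weights in $\{-1,0,1\}$ and one variable that only bounds eventualities from above. For every $k$, the problem is $k$-ExpSpace-hard for some fixed formula. If a parameterized until is available, the corresponding model checking problem is ExpSpace-hard. Finally, we consider games in which the parameters of eventualities bound the amplitude of an infix instead of its sum. There, the existence of a bound remains 2ExpTime-complete, while triply-exponential time is both sufficient and necessary to compute the optimal one.

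## 1 Introduction

The LTL formula $\mathbf G(q\to\mathbf F p)$ says nothing about the price of answering a request $q$ by a response $p$. Parameterized temporal logics make this price part of the specification. In Parametric LTL [1] and in PROMPT-LTL [9], one writes $\mathbf G(q\to\mathbf F_{\le x}p)$ to bound the waiting time by the value of $x$. One can then ask whether some value works, or ask for the least one. For games, the first question is 2ExpTime-complete [9, 19]. The second one can be answered in triply-exponential time [19], and for PROMPT-LTL realizability the answer can be approximated within a factor of two in doubly-exponential time [17].

Zimmermann [20] replaced time by cost. In his logic cPLTL, and in its extension cPLDL by regular expressions, edges carry non-negative weights and parameters bound their sum. The existence of a bound is no harder to decide than the corresponding LTL problem. For unary weights, optimal bounds are computable in polynomial space for model checking and in triply-exponential time for games. The paper ends by asking whether the latter bound can be lowered, and by suggesting weights from other semirings. The first candidate is $\mathbb Z$, where a negative weight models a refund or a recharged battery.

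Earlier work on integer weights points in two directions. Model checking is undecidable for LTL with assertions on accumulated values [2, 4] and for freeze LTL over one-counter automata [7]. However, these logics can constrain an accumulated value from both sides. A formula whose only parameterized operator is $\mathbf F_{\le x}$ cannot: it stays true when weights are decreased, so it cannot test whether a cost is zero. Other conditions with this monotonicity are well-behaved. For example, adding an energy objective to LTL synthesis keeps it in 2ExpTime [3].

The work closest to ours is that of Schewe, Weinert, and Zimmermann [14]. They add integer weights to parity games with costs and bound the *amplitude* between a request and its response. Deciding whether a given bound can be met then becomes ExpTime-complete, whereas it is PSpace-complete for non-negative weights [18].

**Our contribution:** We prove lower bounds on the optimization problems of [20] for a single integer cost function and formulas without parameterized always operators. Weights in $\{-1,0,1\}$ and one variable suffice for all three main results.

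First, we keep the definition of [20] that the cost of an infix is the sum of its weights. We show that it is Tower-hard to decide whether the optimal bound of a game is 0, even if bound 1 is known to be achievable. For every $k$, a fixed formula yields $k$-ExpSpace-hardness. Consequently, no elementary algorithm computes optimal bounds, and optimal strategies require non-elementary memory. With larger constant weights, no elementary algorithm achieves a constant approximation factor.

Second, we show that the same question for model checking is ExpSpace-hard, provided that the parameterized until is available, as it is in cPLDL. Hence, the polynomial space bound for cPLDL does not extend to integer weights.

Third, we consider the amplitude semantics of [14]. Here, both upper bounds of [20] for games do extend: doubly-exponential time for the existence of a bound and triply-exponential time for the optimal one. We prove a matching 3ExpTime lower bound for optimization. So, under this semantics, the exponential gap between the two problems cannot be closed.

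The first two results are lower bounds only. We leave open whether these two problems are decidable.

Our reductions use the nested counters of Stockmeyer [16] and the repeated squaring and complementary counters of Lipton [10]. The new ingredient is a way to implement them with one-sided comparisons of a single accumulated weight.

## 2 Parametric LTL with Integer Costs

The formulas of cPLTL [20] are built from literals using $\wedge$, $\vee$, $\mathbf X$, $\mathbf U$, $\mathbf R$, and the parameterized operators $\mathbf F_{\le x}$ and $\mathbf G_{\le y}$. The operators $\mathbf F$ and $\mathbf G$ are derived as usual, and $|\varphi|$ is the number of subformulas of $\varphi$. The fragment $\mathrm{cPLTL}_{\mathbf F}$ disallows $\mathbf G_{\le y}$, and $\mathrm{cPLTL}_{\mathbf G}$ disallows $\mathbf F_{\le x}$. Implications in our formulas always have variable-free premises, so they do not lead out of these fragments.

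A trace is a sequence $w=w_0c_0w_1c_1\cdots$ of sets $w_p$ of propositions and weights $c_p\in\mathbb Z$. The *height* of position $p$ is $h(p)=c_0+\dots+c_{p-1}$. A valuation $\alpha$ maps variables to $\mathbb N$. We define $(w,p,\alpha)\models\mathbf F_{\le x}\psi$ if there is a $q\ge p$ with $(w,q,\alpha)\models\psi$ such that

- $h(q)-h(p)\le\alpha(x)$ (*net semantics*), or
- $|h(r)-h(p)|\le\alpha(x)$ for all $r$ with $p\le r\le q$ (*amplitude semantics*).

The operator $\mathbf G_{\le y}$ is the dual of $\mathbf F_{\le y}$. On non-negative weights, both semantics agree with [20]. We use the net semantics everywhere except in Section 6. The auxiliary proposition $\kappa$ of [20] does not occur in our reductions.

The following is immediate by induction over formulas.

**Lemma 1.** *Let $\varphi$ be a $\mathrm{cPLTL}_{\mathbf F}$ formula. Under both semantics, satisfaction of $\varphi$ is preserved by increasing the values of variables. Under the net semantics, it is also preserved by decreasing weights.*

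An arena $\mathcal A$ is a finite graph without dead ends. It has an initial vertex, sets of propositions on its vertices, and integer weights on its edges. Every vertex belongs to Player 0 (she) or Player 1 (he). Player 0 wins the game $\mathcal G=(\mathcal A,\varphi)$ *with bound $\beta$* if she has a strategy such that the traces of all consistent plays satisfy $\varphi$ when every variable has value $\beta$.

For $\varphi$ in $\mathrm{cPLTL}_{\mathbf F}$, let $\mathrm{opt}(\mathcal G)\in\mathbb N\cup\{\infty\}$ be the least such $\beta$. This is the min-max problem of [20], and for a single variable also the min-min problem. A transition system is an arena in which all vertices belong to Player 1.

Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class Tower [15] consists of the problems decidable in time, or equivalently space, $\exp_{e(n)}(n)$ for some elementary function $e$. Hardness for Tower refers to elementary reductions, and a Tower-hard problem has no elementary algorithm.

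## 3 The Hill Technique

Our goal is to test numbers for equality, although we can only require a later position to be *at most* as high as an earlier one. To this end, we represent $a<N$ by a hill consisting of $N$ steps up and $N$ steps down, with a marker after $a$ steps on each slope. The markers have heights $a$ and $N-a$. If both markers of one hill are at most as high as those of another hill on the same base, then the two hills represent the same number.

This only works if both slopes have exactly the right length. By Lemma 1, Player 0 would gladly descend further than she has climbed. We prevent this by numbering the steps in binary, with the bits addressed by exponentially smaller hills.

We work with finite words in which the letter $e_{+}={\uparrow}$ has weight $1$, the letter $e_{-}={\downarrow}$ has weight $-1$, and all other letters have weight $0$. The height of a letter is the weight of the prefix ending in it. Signs are identified with $\pm1$.

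Fix $n\ge2$ and $k\ge0$, and let $N_j=\exp_j(n)$. For each level $j\le k$ and sign $s$ there is a letter $m_j^s$ and a *marker*
$$\mu_j^s=m_j^s\,{\uparrow}{\downarrow}{\downarrow}{\uparrow}.$$
A marker has weight zero. Its first arrow is one unit above $m_j^s$, and its third arrow is one unit below.

**Definition 1.** Ramps, hills, rows, and tables are defined by induction over their level.

- A *$0$-ramp* of sign $s$ and *index* $a\in\{0,\dots,n-1\}$ is the word $e_s^{a}\,\mu_0^s\,e_s^{n-a}$. It is *early* if $a=0$ and *late* if $a=n-1$.
- A *$j$-hill* is a $j$-ramp of sign $+$ followed by a $j$-ramp of sign $-$. It is early or late if its first ramp is.
- A *$j$-row* with *tag* $t\in\{+,-,0\}$ is a word $\#_j\,H_0c_0\cdots H_{\ell-1}c_{\ell-1}$ with $\ell\ge2$. The $H_i$ are $j$-hills, $H_0$ is early, and $H_{\ell-1}$ is late. Each $c_i=(j,t,\gamma_i,\gamma_i')$ is a single letter, called a *cell*, with source symbol $\gamma_i$ and target symbol $\gamma_i'$. The *source* of the row is $\gamma_0\cdots\gamma_{\ell-1}$, and its *target* is $\gamma'_0\cdots\gamma'_{\ell-1}$.
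- A *$j$-table* of sign $s$ is a word $\rho_0e_s\cdots\rho_{r-1}e_s$ with $r\ge1$, where the $\rho_i$ are $j$-rows. The first row has tag $0$ and all others have tag $s$.
- A table is *counting* if its symbols are bits, the first source is in $0^*$, the last source is the only one in $1^*$, and in every row the target is the source plus one modulo $2^\ell$, where $\ell$ is the number of cells of that row.
- A *$(j+1)$-ramp* of sign $s$ and index $a$ is a counting $j$-table $\rho_0e_s\cdots\rho_{r-1}e_s$ with $\mu_{j+1}^s$ inserted directly before $\rho_a$. It is early if $a=0$ and late if $a=r-1$.

All these requirements are regular. In particular, they relate neither the lengths nor the contents of successive rows. This is the task of the next definition. A $j$-hill $H$ contains exactly one letter $m_j^s$ for each sign $s$, and we write $h(H,s)$ for its height.

**Definition 2.** Every $0$-ramp is *consistent*, and a $(j+1)$-ramp is consistent if its underlying table is. A $j$-table is consistent if all its $j$-ramps are consistent and the following conditions hold.

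- **(Order)** If $H'$ is the hill following $H$ in a row of the table, then $h(H',s)\le h(H,s)+s$ for both signs $s$.
- **(Copy)** If a hill $H'$ with cell $c'$ occurs in a row with tag $t\ne0$, then the preceding row contains a hill $H$ with cell $c$ such that $h(H',s)\le h(H,s)+t$ for both signs $s$, and the target symbol of $c$ is the source symbol of $c'$.

Every inequality bounds a later height from above by an earlier one. Nevertheless, the conditions leave no slack.

**Lemma 2.** *For every $j\le k$:*

1. *A consistent $j$-ramp of sign $s$ has weight $sN_j$. Its index $a$ is less than $N_j$, it is late if and only if $a=N_j-1$, and its letter $m_j^s$ has height $sa$ relative to its start. A consistent $j$-ramp exists for every sign and every index below $N_j$.*
2. *A $j$-table is consistent if and only if (a) every row has exactly $N_j$ hills $H_0,\dots,H_{N_j-1}$, where $H_i$ consists of two consistent ramps of index $i$, and (b) the source of every row but the first is the target of the preceding row.*

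*Proof.* Item 1 holds for $j=0$ by definition. Assume that it holds for $j$, write $N=N_j$, and consider a $j$-table all of whose $j$-ramps are consistent. Its hills have weight zero, and so do its rows. Hence, all hills of a row start at the same height $B$. If the two ramps of $H_i$ have indices $a_i$ and $b_i$, then
$$h(H_i,+)=B+a_i\qquad\text{and}\qquad h(H_i,-)=B+N-b_i.$$
Thus, for a row with $\ell$ hills, (Order) is equivalent to
$$a_{i+1}\le a_i+1\quad\text{and}\quad b_{i+1}\ge b_i+1\qquad\text{for all } i<\ell-1.$$
Since $a_0=0$ and $a_{\ell-1}=N-1$, the first inequality yields $\ell\ge N$. Since $0\le b_i<N$, the second one yields $\ell\le N$. Hence $\ell=N$, which forces $a_i=b_i=i$ for all $i$. Conversely, these values satisfy both inequalities. So (Order) is equivalent to (a).

Now assume (a). Two successive rows start at heights $B$ and $B+t$, where $t$ is the tag of the later one. For hill number $i$ of the earlier row and hill number $i'$ of the later row, the inequalities in (Copy) read $i'\le i$ and $N-i'\le N-i$. They hold if and only if $i=i'$. Hence (Copy) is equivalent to (b), which proves item 2 for $j$.

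Finally, let $j<k$. By item 2, the sources of a consistent counting $j$-table are the $N_j$-bit representations of $0,1,\dots,2^{N_j}-1$, in this order, and such a table exists for both signs. It has $N_{j+1}$ rows of weight zero, each followed by one letter $e_s$. Inserting a marker changes none of the other heights. This proves item 1 for $j+1$. ∎

## 4 Infinite Games

Our main result is the following.

**Theorem 1.** *Consider games under the net semantics with weights in $\{-1,0,1\}$, whose winning condition is a $\mathrm{cPLTL}_{\mathbf F}$ formula with one variable and without nested parameterized operators. The following holds even under the promise that the optimal bound is 0 or 1.*

1. *For every $k\ge1$ there is a fixed formula $\varphi_k$ such that deciding $\mathrm{opt}(\mathcal A,\varphi_k)=0$ for a given arena $\mathcal A$ is $k$-ExpSpace-hard under polynomial-time reductions.*
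2. *If the formula is part of the input, then the problem is Tower-hard.*

Fix a deterministic one-tape Turing machine $M$ whose initial state is not accepting. Let $u$ be an input, let $n\ge\max(2,|u|)$, and let $k\ge1$. We write configurations as words of tape symbols, one of which is annotated with a state. A *candidate* is a $k$-table of sign $+$ such that

- in every row, the source is a configuration and the target is its successor on the same tape cells,
- the first source is the initial configuration on $u$, padded with blanks, and
- the last target is accepting.

By Lemma 2, a consistent candidate exists if and only if $M$ accepts $u$ within $N_k$ tape cells.

**Lemma 3.** *A nondeterministic finite automaton $\mathfrak A$ of size $2^{O(k)}n^2$ recognizes the candidates. It can be constructed in time polynomial in this bound.*

*Proof.* The arbitrary, early, and late $0$-hills are recognized by automata of size $O(n)$. Treat the three corresponding kinds of $j$-hills as three letters. Then each kind of $(j+1)$-hill is recognized by an automaton of constant size, since incrementing a binary number can be checked while reading pairs of bits. Substituting automata for the three letters multiplies the size by a constant per level. In the same way, the candidates are recognized by an automaton of size $O(n)$ that uses letters for the $k$-hills, since the successor relation of $M$ can be checked while reading pairs of symbols. ∎

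In the game, Player 0 spells a word accepted by $\mathfrak A$, and Player 1 may interrupt her after any letter. Formally, the arena $\mathcal A$ has the following vertices and edges. Unspecified weights are zero.

- Every state $q$ of $\mathfrak A$ is an unlabeled vertex of Player 0.
- Every transition $(q,a,q')$ is a vertex of Player 1 labeled by $a$. It is entered from $q$ with the weight of $a$. It has edges to $q'$ and to a sink labeled $\mathit{stop}$.
- Accepting states have an edge to the sink labeled $\mathit{stop}$. To avoid dead ends, all states have an edge to an unlabeled sink.
- The initial vertex is a new unlabeled vertex of Player 0. It has an edge to the initial state of $\mathfrak A$, and an edge of weight 1 to a sink labeled $\mathit{quit}$. The self-loop of this sink has weight 1, too.

Letters thus appear at every second position of a trace, with the same heights as in the word.

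The winning condition checks the most recent instances of (Order) and (Copy). Let $\mathit{last}(a)=a\wedge\mathbf{XG}\neg a$, and define
$$\theta_j^{s,+}=\mathbf X^2\,\mathbf F_{\le x}\,\mathit{last}(m_j^s),\qquad \theta_j^{s,-}=\mathbf X^6\,\mathbf F_{\le x}\,\mathit{last}(m_j^s).$$
Consider a play that reaches $\mathit{stop}$. Let $p'$ be the last occurrence of $m_j^s$ in it, and let $p$ be an earlier one. From $p$, the operators $\mathbf X^2$ and $\mathbf X^6$ lead to the first and third arrow of the marker. Hence, for $x=0$,
$$\theta_j^{s,t}\text{ holds at }p\quad\Longleftrightarrow\quad h(p')\le h(p)+t.\tag{1}$$

For every level $j\le k$ and sign $s$, let
$$\mathit{order}_j^s=\mathbf G\Big(\big(m_j^s\wedge\mathbf G\neg\#_j\wedge\mathbf X(\neg m_j^s\,\mathbf U\,\mathit{last}(m_j^s))\big)\to\theta_j^{s,s}\Big).$$
Let $C_j$ be the disjunction of all cells of level $j$, and let $C_{j,\gamma}$ be the disjunction of those with target symbol $\gamma$. For every cell $c=(j,t,\gamma,\gamma')$ with $t\neq0$, let
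$$\begin{aligned}\mathit{copy}_c=\mathbf F(c\wedge\mathbf X\,\mathit{stop})\to\mathbf F\Big(&m_j^+\wedge(\neg\#_j\,\mathbf U\,\mathit{last}(\#_j))\wedge(\neg C_j\,\mathbf U\,C_{j,\gamma})\\&\wedge\ \theta_j^{+,t}\wedge\big(\neg m_j^-\,\mathbf U\,(m_j^-\wedge\theta_j^{-,t})\big)\Big).\end{aligned}$$
Let $\psi$ be the conjunction of all these formulas. The winning condition is
$$\varphi=\mathbf F_{\le x}\,\mathit{quit}\ \vee\ (\mathbf F\,\mathit{stop}\wedge\psi).$$
It depends on $M$ and $k$, but neither on $u$ nor on $n$.

**Lemma 4.** *A candidate $v$ is consistent if and only if $\psi$ holds for $x=0$ on every play that spells a prefix of $v$ and then moves to $\mathit{stop}$.*

*Proof.* Unfolding Definition 2, the candidate is consistent if and only if (Order) and (Copy) hold in every table of every level occurring in it.

Every $j$-hill lies in a $j$-row, and the letter $\#_j$ occurs exactly at the beginnings of $j$-rows. So the premise of $\mathit{order}_j^s$ holds at $p$ if and only if $p$ is the second to last occurrence of $m_j^s$ in the play and belongs to the most recently begun $j$-row. In this case, the last occurrence belongs to the next hill of the same row. By (1), the conclusion is the inequality of (Order) for these two hills and the sign $s$. Conversely, each such inequality is tested by the play that is interrupted directly after the second of the two letters $m_j^s$.

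The premise of $\mathit{copy}_c$ holds if and only if the play is interrupted directly after an occurrence of $c$. Then the last occurrences of $m_j^+$ and $m_j^-$ belong to the hill $H'$ of this cell. As $t\ne0$, its row has a predecessor in the same table. The first two conjuncts of the conclusion hold exactly at the letters $m_j^+$ that are followed by exactly one $\#_j$, that is, at those of the hills $H$ of this predecessor. The third conjunct says that the cell of $H$ has target symbol $\gamma$. By (1), the last two conjuncts are the two inequalities of (Copy). So the conclusion is the instance of (Copy) for this occurrence of $c$, and every instance is tested by some interruption. ∎

We can now put the pieces together.

*Proof of Theorem 1.* Player 0 wins $(\mathcal A,\varphi)$ with bound 1 by moving to $\mathit{quit}$. With bound 0, the first disjunct of $\varphi$ is false on every play.

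If there is a consistent candidate, then Player 0 follows an accepting run of $\mathfrak A$ on it and finally moves to $\mathit{stop}$. By Lemma 4, she wins with bound 0.

Conversely, let $\sigma$ win with bound 0. The play in which Player 1 never interrupts satisfies $\mathbf F\,\mathit{stop}$, so it spells a candidate $v$. All interruptions of this play are consistent with $\sigma$ as well. Hence $v$ is consistent by Lemma 4.

Thus $\mathrm{opt}(\mathcal A,\varphi)$ is 0 if $M$ accepts $u$ in space $\exp_k(n)$, and it is 1 otherwise.

For item 1, let $M$ decide a $k$-ExpSpace-complete problem and choose $n$ polynomial in $|u|$. Then $\varphi$ is fixed, and $\mathcal A$ is constructed in polynomial time by Lemma 3. For item 2, let $M$ decide an arbitrary problem in Tower and choose $k$ elementary in $|u|$. Then the reduction is elementary. ∎

The same games rule out approximation, small optimal strategies, and an extension of the decision procedure of [20] for parameterized always operators.

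**Corollary 1.** *Under the net semantics, the following holds for games with one integer cost function and one variable.*

1. *For every integer $W\ge2$, it is Tower-hard to distinguish $\mathrm{opt}(\mathcal G)=1$ from $\mathrm{opt}(\mathcal G)=W$ for $\mathrm{cPLTL}_{\mathbf F}$ games with weights in $\{-W,0,1,W\}$.*
2. *For every $k\ge1$ there are a $\mathrm{cPLTL}_{\mathbf F}$ formula and arenas of size $O(n^2)$ with weights in $\{-1,0,1\}$ and optimal bound 0 such that every optimal strategy needs $\Omega(\exp_k(n)/n^2)$ memory states. A positional strategy achieves bound 1.*
3. *For $\mathrm{cPLTL}_{\mathbf G}$ games with weights in $\{-1,0,1\}$, it is Tower-hard to decide whether Player 0 wins with some bound.*

*Proof.* 1. Multiply all weights of $\mathcal A$ by $W$. Then all bounds below $W$ behave like bound 0. Label the initial vertex by a fresh proposition $\mathit{go}$, and enter it from a new initial vertex by an edge of weight 1. Use the winning condition $\mathbf F_{\le x}\mathit{go}\wedge\mathbf X\varphi$.

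2. Let $M$ accept in its first step. Under an optimal strategy, the uninterrupted play spells a consistent candidate, which has length at least $\exp_k(n)$. No pair of a vertex and a memory state repeats before this play reaches $\mathit{stop}$, as it would otherwise loop forever.

3. Swap the players and negate $\varphi$. For a fixed bound, the winning condition is Borel, so the game is determined [11]. Thus Player 0 loses the new game with every positive bound, and she wins it with bound 0 if and only if $M$ does not accept $u$ in space $\exp_k(n)$. The claim follows, as Tower is closed under complement. ∎

## 5 Model Checking

In a transition system, there is no second player to single out the comparison that has to be checked. We compensate for this by the parameterized until. The formula $\psi_1\mathbf U_{\le x}\psi_2$ holds at $p$ if there is a $q\ge p$ with $h(q)-h(p)\le\alpha(x)$ such that $\psi_2$ holds at $q$ and $\psi_1$ holds at $p,\dots,q-1$.

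On non-negative weights, this operator is definable in $\mathrm{cPLTL}_{\mathbf F}$ [20]. That definition is not valid for integer weights, so we add the operator explicitly. In cPLDL, it is expressed by $\langle(\psi_1?\,;\mathtt{tt})^*\rangle_{\le x}\psi_2$ for arbitrary weights.

**Theorem 2.** *Consider transition systems $\mathcal S$ with weights in $\{-1,0,1\}$ and one-variable formulas $\varphi$ of $\mathrm{cPLTL}_{\mathbf F}$ extended by $\mathbf U_{\le x}$, under the net semantics. Deciding $\mathrm{opt}(\mathcal S,\varphi)=0$ is ExpSpace-hard, even under the promise that the optimal bound is 0 or 1. In particular, optimal bounds cannot be computed in polynomial space.*

We reduce from machines with three counters. A transition has an update $\delta\in\{-1,0,1\}^3$, and it may test counters for being *zero* or *maximal* before the update. The halting state differs from the initial state, has no outgoing transitions, and is only entered with $\delta=0$.

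An *$L$-run* is a path from the initial to the halting state along which the counters start at zero, stay in $\{0,\dots,L-1\}$, and pass all tests, where maximal means $L-1$. Let $L_j=2^{2^j}$. Given a machine $\mathcal C$ and $k$ in unary, it is ExpSpace-hard to decide whether $\mathcal C$ has an $L_k$-run. This follows from the simulation of space $S$ by three counters bounded by $2^{O(S)}$ [8].

As in Lipton's construction [10], each level squares the range of the previous one. For this we use a fixed machine, the *odometer*. It has an initial state $f$, a state $g$, and the following transitions.

- In $f$, increment counter 1.
- From $f$ to $g$, test counter 1 for being maximal and increment counter 2.
- In $g$, decrement counter 1.
- From $g$ to $f$, test counter 1 for zero and increment counter 2.
- From $g$ to the halting state, test counter 1 for zero and counter 2 for being maximal.

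For even $L$, the odometer has exactly one $L$-run. This run visits every pair of values of the first two counters once and has $L^2$ transitions.

We now adapt Definition 1 for this section. A marker for level $j$, counter $i$, and sign $s$ is either the single letter $m_{j,i}^s$, or it has an *offset* $D\in\{-3,\dots,1\}$ and is the word
$$m_{j,i}^s\ e^{D}\ o_{j,i}^s\ e^{-D}.$$
Here, $o_{j,i}^s$ is a new letter, and $e^D$ is ${\uparrow}^{D}$ for $D\ge0$ and ${\downarrow}^{-D}$ otherwise. A $0$-ramp of sign $s$ and index $a\in\{0,1\}$ is a word $e_s^a\mu e_s^{2-a}$, where $\mu$ is a marker of level 0 and sign $s$.

Let $\tau_0\cdots\tau_{r-1}$ be a path of a machine from its initial to its halting state such that $\tau_0$ has no maximality test. A $j$-table of sign $t$ for this path is a word $\rho_0e_t\cdots\rho_{r-1}e_t$. Each row $\rho_l$ has the form $R_1^+R_1^-R_2^+R_2^-R_3^+R_3^-$, subject to the following requirements.

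- $R_i^s$ is a $j$-ramp of sign $s$ with a marker for counter $i$. In the last row, the marker has no offset. Otherwise, its offset is $t+s\delta_i-1$, where $\delta$ is the update of $\tau_l$.
- If $l=0$, then every $R_i^-$ is early.
- If $\tau_l$ tests counter $i$ for zero, then $R_i^+$ is early.
- If $\tau_l$ tests counter $i$ for being maximal, then $R_i^-$ is late.

A $(j+1)$-ramp of sign $s$ and index $a$ is a $j$-table of sign $s$ for a path of the odometer, with a marker of level $j+1$ and sign $s$ inserted before row $a$. Early and late are defined as before.

A $j$-table is consistent if its ramps are consistent and every letter $o_{j,i}^s$ is strictly lower than the next $m_{j,i}^s$, which lies in the next row. Again, $0$-ramps are consistent, and other ramps are consistent if their tables are.

**Lemma 5.** *For every $j$, item 1 of Lemma 2 holds with $L_j$ in place of $N_j$, for every choice of the marker. Moreover, for both signs $t$, a path has a consistent $j$-table of sign $t$ if and only if it is an $L_j$-run.*

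*Proof.* The first claim is clear for $j=0$. Assume it for $j$, and consider a $j$-table with consistent ramps. Fix a counter. Let $z_l$ be its value before $\tau_l$, computed in $\mathbb Z$, and let $\delta^{(l)}$ be its update in $\tau_l$. Let $a_l$ and $b_l$ be the indices of its rising and falling ramp in row $l$.

The two letters $m$ of these ramps have heights $lt+a_l$ and $lt+L_j-b_l$. By the choice of the offsets, consistency is therefore equivalent to
$$a_{l+1}\ge a_l+\delta^{(l)}\qquad\text{and}\qquad b_{l+1}\le b_l+\delta^{(l)}$$
for all $l<r-1$ and all three counters. Since $b_0=0=z_0\le a_0$, induction yields
$$0\le b_l\le z_l\le a_l\le L_j-1.$$
So the counter stays in its range. At a zero test we have $a_l=0$, and hence $z_l=0$. At a maximality test we have $b_l=L_j-1$, and hence $z_l=L_j-1$. Thus the path is an $L_j$-run. Conversely, an $L_j$-run yields a consistent table by choosing $a_l=b_l=z_l$.

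Applying this to the odometer shows that consistent $(j+1)$-ramps exist, and that each of them has exactly $L_j^2=L_{j+1}$ rows of weight zero. This gives the first claim for $j+1$. ∎

It remains to generate the tables by a system of polynomial size. The substitution used in Lemma 3 is too expensive here, so we use calls and returns.

*Proof of Theorem 2.* The *type* of a ramp consists of its marker and of one of the attributes arbitrary, early, and late. There are constantly many types per level. The ramps of each type of level $j\le k$ are described by an automaton of constant size whose transitions are labeled by letters or, for $j>0$, by types of level $j-1$. We say that this automaton has level $j$. Likewise, one automaton of level $k+1$ and polynomial size describes the $k$-tables of sign $+$ for the paths of $\mathcal C$.

The system $\mathcal S$ is built from the disjoint union of these automata.

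- States become unlabeled vertices. All of them have an edge to an unlabeled sink.
- A transition $(q,a,q')$ labeled by a letter becomes a vertex between $q$ and $q'$ that is labeled by $a$ and entered with the weight of $a$.
- A transition $\tau=(q,T,q')$ labeled by a type becomes two vertices, labeled $\mathit{call}_\tau$ and $\mathit{ret}_\tau$. The first one leads from $q$ to the initial state of the automaton for $T$. The second one leads from the accepting states of that automaton to $q'$.
- The accepting states of level $k+1$ lead to a sink labeled $\mathit{stop}$.
- A new initial vertex leads with weight 1 to a vertex labeled $\mathit{go}$, which leads to the initial state of level $k+1$.

Let $\mathit{Ret}_\tau$ be the disjunction of the propositions $\mathit{ret}_{\tau'}$ over all $\tau'$ in automata of the same level as that of $\tau$. Define
$$\mathit{match}=\mathbf F\,\mathit{stop}\wedge\bigwedge\nolimits_\tau\mathbf G\big(\mathit{call}_\tau\to(\neg\mathit{Ret}_\tau\,\mathbf U\,\mathit{ret}_\tau)\big).$$
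After a call from level $j$, a path stays below level $j$ until it visits a return vertex of level $j$. The formula forces this vertex to belong to the call. By induction over the levels, the paths satisfying $\mathit{match}$ therefore spell exactly the $k$-tables of sign $+$ for paths of $\mathcal C$. Finally, let
$$\varphi=\mathbf F_{\le x}\mathit{go}\ \vee\ \Big(\mathit{match}\to\bigvee\nolimits_{j,i,s}\mathbf F\big(o_{j,i}^s\wedge(\neg m_{j,i}^s\,\mathbf U_{\le x}\,m_{j,i}^s)\big)\Big).$$
Both $\mathcal S$ and $\varphi$ have polynomial size. For $x=1$, every path satisfies the first disjunct. For $x=0$, a path violates $\varphi$ if and only if it satisfies $\mathit{match}$ and every letter $o_{j,i}^s$ is strictly lower than the next $m_{j,i}^s$, that is, the table it spells is consistent.

By Lemma 5, we have $\mathrm{opt}(\mathcal S,\varphi)=0$ if and only if $\mathcal C$ has no $L_k$-run. The theorem follows, since ExpSpace is closed under complement and strictly contains PSpace. ∎

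## 6 The Amplitude Semantics

The previous reductions rely on large heights that cancel out. The amplitude semantics forbids this, and indeed it restores the upper bounds of [20] for games. However, it does not allow us to improve them. For the upper bounds, weights may be encoded in binary.

**Theorem 3.** *Consider $\mathrm{cPLTL}_{\mathbf F}$ games $\mathcal G$ with one integer cost function under the amplitude semantics.*

1. *Deciding $\mathrm{opt}(\mathcal G)<\infty$ is 2ExpTime-complete.*
2. *The value $\mathrm{opt}(\mathcal G)$ can be computed in triply-exponential time.*
3. *Given $\mathcal G$ and $n$ in unary, deciding $\mathrm{opt}(\mathcal G)\le2^{2^n}$ is 3ExpTime-complete. Hardness holds for one variable and weights in $\{-1,0,1\}$. In particular, $\mathrm{opt}(\mathcal G)$ cannot be computed in doubly-exponential time.*

For the first item, we combine the alternating-color technique [9, 20] with a reduction to energy parity games, in which the opponent chooses the sign of the weights. The latter idea is taken from [14].

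In an energy parity game, Player 0 has to satisfy a parity condition while keeping the accumulated weight non-negative, starting from some finite initial credit. We use the following results of Chatterjee and Doyen [6] for games with $m$ vertices, $d$ priorities, and absolute weights at most $W\ge1$. The winner can be determined in time $m^{O(d)}W$. If Player 0 wins, then she has a winning strategy with at most $mdW$ memory states. The product of the game with this strategy has no reachable negative cycle. Hence, every infix of a consistent play has weight at least $-K$, where $K=m^2dW^2$ (cf. Lemma 5.3 of [14]).

**Lemma 6.** *Whether $\mathrm{opt}(\mathcal G)$ is finite can be decided in doubly-exponential time. If it is finite, then it is at most doubly-exponential in the size of $\mathcal G$.*

*Proof.* Let $\mathcal G=(\mathcal A,\varphi)$, and let $W\ge1$ bound the absolute weights. A *coloring* of a trace adds truth values for a fresh proposition $\mathit{col}$, starting with false. Its *changepoints* are position 0 and the positions where this value changes. They split the trace into *blocks*, the last of which may be infinite. As in [9, 20], the LTL formula $\mathrm{rel}(\varphi)$ is obtained by recursively replacing $\mathbf F_{\le x}\psi$ with
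$$\big(\mathit{col}\to\mathit{col}\,\mathbf U\,(\neg\mathit{col}\,\mathbf U\,\mathrm{rel}(\psi))\big)\wedge\big(\neg\mathit{col}\to\neg\mathit{col}\,\mathbf U\,(\mathit{col}\,\mathbf U\,\mathrm{rel}(\psi))\big).$$
Call a coloring *$b$-flat* if every height differs by at most $b$ from the height of the latest changepoint. Induction over $\varphi$ gives two facts.

(i) If a $b$-flat coloring satisfies $\mathrm{rel}(\varphi)$, then the trace satisfies $\varphi$ with bound $3b+2W$. Indeed, an infix that lies in two successive blocks, except possibly for its last position, has amplitude at most $3b+2W$.

(ii) Let a trace satisfy $\varphi$ with bound $\beta$. Its *greedy* coloring changes the color whenever the height differs by more than $2\beta$ from that of the latest changepoint. This coloring is $2\beta$-flat. It satisfies $\mathrm{rel}(\varphi)$, since an infix of amplitude at most $\beta$ contains at most one changepoint.

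Take a deterministic parity automaton for $\mathrm{rel}(\varphi)$ with doubly-exponentially many states and exponentially many priorities. We define an energy parity game $\mathcal E$ that stores a vertex of $\mathcal A$, a color, a sign, and the state of the automaton on the colored trace so far. It simulates a move of $\mathcal A$ in three steps.

1. Player 1 picks a sign $s$. If it differs from the stored one, Player 0 may recharge.
2. The owner of the current vertex picks an edge. If its weight is $c$, the energy changes by $-sc$.
3. Player 0 picks the color of the new position. If the color changes, she may recharge.

To *recharge* is to traverse a self-loop of weight 1 any number of times. The priority of the automaton's state is seen once per simulated move. All other vertices have an odd priority of least significance, so recharging forever is losing. The game $\mathcal E$ can be solved in doubly-exponential time, and its constant $K$ is doubly-exponential.

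Suppose that Player 0 wins $\mathcal G$ with bound $\beta$. In $\mathcal E$, she uses the same strategy and the greedy coloring, so the parity condition holds by (ii). Between two opportunities to recharge, the sign is constant and all positions except possibly the last lie in one block. Hence she loses at most $4\beta+W$ units of energy in between. She wins by starting with this amount and recharging it at every opportunity.

Conversely, suppose that she wins $\mathcal E$, and fix a finite-state strategy as above. She plays $\mathcal G$ by simulating $\mathcal E$. In the simulation, she lets Player 1 pick $+$ if the current height is at least that of the latest changepoint, and $-$ otherwise. The resulting coloring satisfies $\mathrm{rel}(\varphi)$.

We claim that it is $(K+W)$-flat. Let $r$ be a position whose latest changepoint is $p$, and assume $h(r)\ge h(p)$. Choose the least $r'\ge p$ such that all heights from $r'$ to $r$ are at least $h(p)$. Then $h(r')\le h(p)+W$. The edges from $r'$ to $r$ are played with sign $+$ and without recharging in between, so $h(r)-h(r')\le K$. For $h(r)<h(p)$, argue in the same way with the maximal stretch of heights below $h(p)$ that ends in $r$. By (i), Player 0 wins $\mathcal G$ with bound $3K+5W$. ∎

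The algorithm for the second item follows [19, 20]. As in [14], we track two values per request.

**Lemma 7.** *For an at most doubly-exponential $\beta$, it can be decided in triply-exponential time whether Player 0 wins $\mathcal G=(\mathcal A,\varphi)$ with bound $\beta$.*

*Proof.* For every subformula $\mathbf F_{\le x}\psi$, introduce propositions $\mathit{req}_\psi$ and $\mathit{ans}_\psi$. For a formula $\chi$, let $\chi'$ result from replacing its maximal parameterized subformulas by their propositions $\mathit{req}_\psi$. A trace satisfies $\varphi$ with bound $\beta$ if and only if it can be labeled by the new propositions such that

- it satisfies $\varphi'\wedge\bigwedge_\psi\mathbf G\big((\mathit{req}_\psi\to\mathbf F\mathit{ans}_\psi)\wedge(\mathit{ans}_\psi\to\psi')\big)$, and
- every infix from a $\mathit{req}_\psi$ to the first $\mathit{ans}_\psi$ at or after it has amplitude at most $\beta$.

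For one direction, label the trace by the truth values of $\mathbf F_{\le x}\psi$ and $\psi$, and note that the amplitude does not decrease when an infix is extended to the right. The other direction is an induction over $\varphi$.

The second condition is checked by a safety automaton. For every $\psi$, it stores the least and the greatest weight accumulated since an open request, and it rejects if one of them leaves $[-\beta,\beta]$.

Guessing the labels yields a nondeterministic Büchi automaton over the edges of $\mathcal A$ with $m=2^{O(|\varphi|)}(2\beta+2)^{2|\varphi|}$ states, which is doubly-exponential. It has an equivalent deterministic parity automaton with $2^{O(m\log m)}$ states and $O(m)$ priorities [12]. The product with $\mathcal A$ is a parity game that can be solved in triply-exponential time. ∎

For the lower bound, we use heights as tape addresses. The required lengths are measured by the usual doubly-exponential counter for LTL games (see, e.g., [19]), which we present as a variant of Section 3.

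*Proof of Theorem 3.* Item 1 follows from Lemma 6 and the 2ExpTime-hardness of LTL games [13]. For item 2, apply Lemma 7 to all bounds up to the one given by Lemma 6. This also yields membership in item 3.

For hardness, recall that every problem in 3ExpTime is decided by an alternating Turing machine $M$ in space $N=2^{2^n}$, where $n$ is polynomial in the length of the input $u$ [5]. We may assume that each step is determined by a bit chosen existentially, followed by a bit chosen universally, and that the initial state is not accepting. The input is accepted if the existential player can force an accepting configuration.

*Rulers.* In Definition 1, use a single level and replace hills by *addresses* $m\,a_1\cdots a_n$ with letters $a_i\in\{0,1\}$. An address is early if all its bits are 0 and late if all are 1. A *ruler* of sign $s$ is a counting table of sign $s$ over addresses. It is consistent if successive addresses in each row encode successive numbers, and (Copy) holds with equality of addresses in place of the two inequalities. The rows of a consistent ruler have $2^n$ cells, so it has exactly $N$ rows. Its only letters of non-zero weight are the $N$ letters $e_s$.

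Consistency of rulers is enforced by interruptions, using variable-free formulas of polynomial size. At a letter $m$, the $i$-th bit of the current address is given by $\mathbf X^{2i}1$, and that of the last address by $\mathbf F(\mathit{last}(m)\wedge\mathbf X^{2i}1)$. So equality and successorship of these two addresses are expressible. In the order formula, replace the conclusion by successorship, and require the formula only if the play is interrupted directly after a cell. In the copy formulas, replace the last two conjuncts by equality. The proof of Lemma 4 applies to the resulting formulas.

*The arena.* The game proceeds in rounds. In each round, Player 0 picks a bit and then Player 1 picks a bit. Next, Player 0 spells a separator $\$$, a ruler of sign $+$, and a ruler of sign $-$. Directly after each row of the first ruler, she inserts a *tape letter*, which is a pair of a source symbol and a target symbol of $M$.

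A finite automaton ensures that the tape letters of a round describe a step of $M$ under the two chosen bits. It also ensures that the first round starts from the padded initial configuration. Player 0 may move to $\mathit{stop}$ after a round with an accepting target. As in Section 4, Player 1 may interrupt after any letter.

In addition, he may *probe* after any tape letter outside the first round. This abandons the round. Player 0 then spells three rulers of signs $+,-,-$, followed by a letter $\mathit{done}$, and moves to $\mathit{stop}$. She can be interrupted during the probe as well. The arena has polynomial size.

*The winning condition.* Let $T$ be the disjunction of all tape letters. Let $T^{\mathrm{src}}_\gamma$ and $T^{\mathrm{tgt}}_\gamma$ be the disjunctions of those with source and target symbol $\gamma$, respectively. The winning condition is the conjunction of $\mathbf F\,\mathit{stop}$, the formulas for the rulers, and, for every $\gamma$,
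$$\big(\mathbf F\,\mathit{done}\wedge\mathbf F(T^{\mathrm{src}}_\gamma\wedge\mathbf{XG}\neg T)\big)\to\mathbf F\big(T^{\mathrm{tgt}}_\gamma\wedge(\neg\$\,\mathbf U\,\mathit{last}(\$))\wedge\mathbf F_{\le x}\mathit{done}\big).\tag{2}$$

*Correctness.* Suppose that the rulers are spelled consistently. Then every round starts at height 0 and stays within $[0,N]$. Its tape letters have heights $0,\dots,N-1$. A probe at the tape letter of height $i$ rises to $i+N$ and then falls to $i-N$. Since $[0,N]\subseteq[i-N,i+N]$, the infix from tape letter $i'$ of the previous round to $\mathit{done}$ has amplitude
$$N+|i-i'|.$$
Hence, with bound $N$, the formulas (2) say exactly that the probed source symbol is the target symbol at the same tape position in the previous round.

If $M$ accepts $u$, then Player 0 wins with bound $N$ by spelling consistent rulers and following an accepting strategy of $M$.

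Conversely, let $\sigma$ win with bound $N$, and consider any play consistent with $\sigma$ in which Player 1 neither interrupts nor probes. It reaches $\mathit{stop}$ after an accepting target. Its rulers are consistent, since Player 1 could otherwise win by interrupting. For the same reason, $\sigma$ answers every probe of this play with three complete consistent rulers. By (2), the source of every round but the first is then the target of the preceding one. So the play describes an accepting computation. As this holds for all bits that Player 1 may choose, $M$ accepts $u$.

By Lemma 1, $M$ accepts $u$ if and only if $\mathrm{opt}(\mathcal G)\le N$. The last claim of the theorem follows from the time hierarchy theorem. ∎

## 7 Conclusion

We examined how far the optimization results for parametric LTL with costs extend to a single integer cost function. If parameters bound the sum of the weights, then no elementary algorithm computes optimal bounds in games. With a parameterized until, polynomial space does not suffice for model checking either. If parameters bound the amplitude, then the triply-exponential algorithm for $\mathrm{cPLTL}_{\mathbf F}$ games extends and is optimal, although the existence of a bound is no harder to decide than an LTL game.

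All our lower bounds use negative weights, so they do not apply to the original setting of [20]. The main question we leave open is whether optimal bounds under the net semantics are computable at all, and if so, whether the problem is in Tower. It would also be interesting to know whether Theorem 2 holds without the parameterized until.
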